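# A Sparsity Transition for Wasserstein Barycenters of Noisy Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Anderes, Borgwardt and Miller, any $N$ uniform measures on $n$ points in $\mathbb R^d$ have a Wasserstein barycenter with at most $N(n-1)+1$ atoms. We ask whether the support really grows with $N$ when the measures are independent and identically distributed. Here $d\ge2$ and $n$ are fixed, and $N\to\infty$.

For Gaussian perturbations of a template, the answer depends on the noise. Suppose first that the noise level is below a constant multiple of the smallest spacing in the template, where the constant depends only on $d$. Then the number of atoms of every exact barycenter is bounded in probability. The population barycenter is unique and has exactly $n$ atoms, and the empirical barycenters satisfy a central limit theorem.

Suppose instead that the template is a unit grid, that the noise level $\sigma$ exceeds a constant depending only on $d$ and $\eta\in(0,1)$, and that the grid has side length at least $\sigma^4$. Then, with probability tending to one, every barycenter has at least $N^{1-\eta}$ atoms. Moreover, no population barycenter has finite support. The same holds for sufficiently large uniform samples from a cube.

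## 1 Introduction

Wasserstein barycenters are a standard way to average shapes, images and point patterns whose parts carry no labels. Following Agueh and Carlier [1], a barycenter of probability measures $P_1,\dots,P_N$ on $\mathbb R^d$ is a minimizer of

$$P\longmapsto \sum_{i=1}^N W_2(P,P_i)^2 \tag{1}$$

among all probability measures with finite second moment. If the $P_i$ are independent copies of a random measure, a *population barycenter* is a minimizer of $P\mapsto E\,W_2(P,P_1)^2$. See [13] for existence and consistency.

The theory for discrete data was developed by Anderes, Borgwardt and Miller [6]. They showed that a barycenter is transported to each marginal without splitting any atom, so that it serves as a deformable template for the data. They also showed that some barycenter is sparse. When every $P_i$ is uniform on $n$ points, these two results place the smallest support size of a barycenter between

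$$n\qquad\text{and}\qquad N(n-1)+1. \tag{2}$$

The two ends of (2) mean very different things. At the lower end the template is as simple as one observation. At the upper end it is about as large as the whole data set. Free-support algorithms such as that of [10] fix the number of atoms in advance, so it matters which end is typical.

Earlier work on the size of exact barycenters has concentrated on the worst case. A barycenter within the bound (2) can be computed in polynomial time in fixed dimension [4], while finding a sparsest one is NP-hard [7]. Closest to our question, Emami and Pass [11] found three clouds of three points in the plane with no uniform three-point barycenter, and observed that such instances were rare in their experiments. On the statistical side, [17] bounds the sampling error when the number of atoms is prescribed, and [2] raises the question of a central limit theorem for barycenters. To our knowledge, the growth in $N$ of the support of exact barycenters of random point clouds has not been determined before.

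We show that, as far as the dependence on $N$ is concerned, each end of (2) is typical in a different range of the same model. For slightly perturbed copies of a template, the support stays bounded in probability. This happens although the noise is unbounded, so that a positive fraction of the clouds are matched to the template with wrong labels. For strongly perturbed copies of a large grid, every barycenter has at least $N^{1-\eta}$ atoms. Neither noise threshold depends on the number of points. On the line there is no such transition, since sorting always gives a barycenter with $n$ atoms.

Section 2 states the results and Section 3 contains the proofs.

## 2 Results

Throughout, $d\ge2$. A *cloud* is a tuple $x=(x_1,\dots,x_n)$ of points of $\mathbb R^d$, and $P_x$ is the uniform probability measure on its points. Let $X^1,\dots,X^N$ be independent copies of a random cloud $X$. By a *barycenter* we mean a minimizer of (1) with $P_i=P_{X^i}$. Our main model is

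$$X_k=\theta_k+\sigma\xi_k,\qquad k=1,\dots,n, \tag{3}$$

where the template $\theta$ is a fixed cloud and the $\xi_k$ are independent standard Gaussian vectors. The law of $X$ stays fixed as $N\to\infty$. *With high probability* means with probability tending to one in this limit.

Our first theorem concerns small noise.

**Theorem 1.** *There are $\sigma_0,c>0$, depending only on $d$, with the following property. Let $X$ follow (3), where the $\theta_k$ have mutual distances at least $1$ and $0<\sigma\le\sigma_0$.*

*i) The population barycenter is unique. It equals $P_{Y^*}$ for a cloud $Y^*$ with $\max_j|y_j^*-\theta_j|\le e^{-c/\sigma^2}$.*

*ii) The largest support size of a barycenter is bounded in probability:*

$$\lim_{m\to\infty}\ \limsup_{N\to\infty}\ \Pr(\text{some barycenter has more than $m$ atoms})=0.$$

*iii) With high probability, every barycenter has mass exactly $1/n$ in each ball $B(\theta_j,1/4)$. Its atoms in each of these balls form a set of diameter $O_P(1/N)$, uniformly over barycenters.*

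*iv) Choose measurably a barycenter and one of its atoms $\hat y_j$ in each ball. Then $\sqrt N(\hat y_j-y_j^*)_{j\le n}$ converges in law to a centered Gaussian vector.*

The rate of convergence in ii) and the implied constants in iii) may depend on the template and on $\sigma$. No sparsity is imposed in (1). In this respect part ii) resembles the self-regularization found by Polyanskiy and Wu [16] for nonparametric maximum likelihood in mixture models.

Our second theorem shows that this behavior is lost when the noise is a large multiple of the spacing.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $\sigma_1$ and $n_1$, depending only on $d$ and $\eta$, with the following property. Suppose that either*

*(A) $X$ follows (3) with the template $\{1,\dots,L\}^d$, where $\sigma\ge\sigma_1$ and $L\ge\sigma^4$, or*

*(B) $X$ consists of $n\ge n_1$ independent uniform points in a cube.*

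*Then:*

*i) No population barycenter has finite support.*

*ii) With high probability, every barycenter has at least $N^{1-\eta}$ atoms.*

Thus the exponent of $N$ in (2) cannot be lowered uniformly in $n$, even for typical data in the plane. For a fixed grid, the two theorems combine as follows.

**Corollary 1.** *Fix $\eta\in(0,1)$ and $L\ge\sigma_1^4$, and let $X$ follow (3) with the template $\{1,\dots,L\}^d$. If $0<\sigma\le\sigma_0$, the smallest support size of a barycenter is $O_P(1)$. If $\sigma_1\le\sigma\le L^{1/4}$, it lies between $N^{1-\eta}$ and $N(L^d-1)+1$ with high probability.*

We make no claim for $\sigma_0<\sigma<\sigma_1$. We also do not prove growth of exact order $N$.

Both theorems come from asking whether it pays to split an atom into nearby pieces. Splitting helps with those clouds for which two transport plans are nearly tied. For small noise, a counting argument in the style of Peierls shows that near ties are rare. For large noise, the law of the cloud is locally almost invariant under volume-preserving flows, and this forces many near ties. An inequality of Bourgain and Brezis [9] lets us add the contributions of such flows over many length scales. Their sum makes any measure with few atoms unstable under splitting.

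## 3 Proofs

We multiply all measures by $n$, so that each point of a cloud has mass one. We write $E_N$ and $\Pr_N$ for averages over the sample. The notation $|x|$ is the Euclidean norm, and $\|x\|=\max_k|x_k|$. Constants $c,C>0$ depend only on $d$ unless we say otherwise.

### 3.1 Duality and a Margin against Mass Splitting

Let $\mu$ have mass $n$. A plan from $\mu$ to a cloud $x$ is a measure $\gamma$ on pairs $(y,k)$ whose marginals are $\mu$ and counting measure. Put

$$G_\mu(x)=\min_\gamma\int\tfrac12|y-x_k|^2d\gamma,\qquad H_\mu(x)=\max_\gamma\int\langle y,x_k\rangle\, d\gamma .$$

Then $H_\mu$ is convex and $G_\mu(x)=\frac12\int|y|^2d\mu+\frac12|x|^2-H_\mu(x)$. A pair $(y,x_k)$ is *matched* if $(y,k)$ lies in the support of an optimal plan.

For $b\in\mathbb R^n$ let $A(y)=\min_k\big(\frac12|y-x_k|^2-b_k\big)$. Then

$$G_\mu(x)\ge\int A\,d\mu+\sum_kb_k. \tag{4}$$

In case of equality, optimal plans send each $y$ only to indices that attain the minimum in $A(y)$.

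A *certificate* is a choice of $b$ for each sample cloud such that $E_NA\ge0$ on $\mathbb R^d$. Its value is $E_N\sum_kb_k$. Certificates are exactly the feasible points of the dual of the multimarginal linear program for barycenters [1, 6]. Hence their largest value is $\min_\mu E_NG_\mu$. For an optimal certificate, every barycenter is carried by $\{E_NA=0\}$ and gives equality in (4) for every sample cloud.

The first lemma is a quantitative form of the non-mass-splitting theorem of [6]. Let $\operatorname{sep}(x)=\min_{k\ne l}|x_k-x_l|$.

**Lemma 1.** *Fix an optimal certificate, an atom $y$ of a barycenter, and a point matched to $y$ in each sample cloud. Then $y$ is the mean of these points. If $x_k$ is the point chosen in the cloud $x$, then $k$ attains the minimum in $A(y+u)$ whenever $|u|\le \operatorname{sep}(x)/(2N)$.*

*Proof.* Let $\bar x$ be the mean. Bounding each minimum by the chosen point gives
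$$0\le E_NA(y+u)\le\langle u,y-\bar x\rangle+\tfrac12|u|^2$$
for all $u$, so $y=\bar x$.

Now replace $x_k$ by $x_l$ in the single cloud $x$. Put $w=x_l-x_k$, and let $s\ge0$ be the excess of the index $l$ over the minimum at $y$. We get $0\le\frac12|u|^2+(s-\langle u,w\rangle)/N$. Taking $u=w/N$ gives $s\ge|w|^2/(2N)$. Therefore $\langle u,w\rangle\le s$ on the stated ball. ∎

We will also use the relative deviation inequalities of Vapnik and Chervonenkis [8, Theorem 5.1]. Suppose a class of sets has at most $e^h$ traces on any $2N$ points, where $h\ge\log N$. Then with high probability every set $S$ in the class satisfies

$$\Pr(S)\le2\Pr\nolimits_N(S)+Ch/N,\qquad \Pr\nolimits_N(S)\le2\Pr(S)+Ch/N. \tag{5}$$

### 3.2 The Population Barycenter for Small Noise

In this subsection and the next, the hypotheses of Theorem 1 are in force. Set $r=1/100$ and $\mathcal Y=\{Y:\|Y-\theta\|\le r\}$. We write $p_\sigma=e^{-c/\sigma^2}$, where $c$ may decrease from line to line. A cloud is *quiet* if $\|x-\theta\|\le1/8$.

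Given $Y\in\mathcal Y$ and a cloud $x$, let $\pi$ be the permutation minimizing $\sum_k|y_{\pi(k)}-x_k|^2$. Ties are broken by a fixed order. Let $z_j=x_{\pi^{-1}(j)}$ be the point assigned to $y_j$. The *arc* $(j,l)$, for $j\neq l$, stands for reassigning $z_l$ to $y_j$. Put

$$W_{jl}=\tfrac12|y_j-z_l|^2-\tfrac12|y_l-z_l|^2,\qquad w_{jl}=z_l-z_j .$$

Paths and cycles are directed and simple. For a path or cycle $\Gamma$, let $W(\Gamma)$ and $|\Gamma|$ be the sums of $W_{jl}$ and $|w_{jl}|$ over its arcs. For a cycle,

$$W(\Gamma)=-\sum_{(j,l)\in\Gamma}\langle y_j,w_{jl}\rangle\ge0. \tag{6}$$

Near ties at $j$ are recorded by

$$f_j(x;Y,t)=\max\{1+2|\Gamma|:\ \Gamma\text{ is a cycle through $j$ and }W(\Gamma)\le t|\Gamma|\},$$

where an empty maximum is zero.

**Lemma 2.** *There are functions $Z_j(x)\ge0$, vanishing on quiet clouds, with $\Pr(Z_j>s)\le p_\sigma e^{-s}$ for all $s\ge0$, such that the following hold for every $Y\in\mathcal Y$.*

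*i) $|z_j-x_j|\le CZ_j$.*

*ii) If a nontrivial path or cycle $\Gamma$ through $j$ satisfies $W(\Gamma)\le r|\Gamma|+r$, then $1+|\Gamma|-W(\Gamma)\le CZ_j$. In particular, a quiet cloud has no such $\Gamma$.*

*iii) For $0\le t\le r$ and $q\ge1$, we have $Ef_j(X;Y,t)\le p_\sigma t$ and $Ef_j(X;Y,t)^q\le C_qt$.*

*Proof.* A *diagram* is a set $J$ of at least two indices, together with two maps $\pi,\pi':J\to J$ such that the arrows $k\to\pi(k)$ and $k\to\pi'(k)$ connect $J$. Its size and its energy are

$$\ell=\sum_{k\in J}\big(|\theta_k-\theta_{\pi(k)}|^2+|\theta_k-\theta_{\pi'(k)}|^2\big),\qquad Z=\sum_{k\in J}|x_k-\theta_k|^2 .$$

Connectedness gives $\ell\ge|J|/2\ge1$. Call the diagram *active* if $Z\ge\ell/26$. Let $Z_j$ be the largest energy of an active diagram containing $j$, or zero if there is none. A quiet cloud has $Z\le\ell/32$ for every diagram, so $Z_j=0$.

A diagram containing $j$ is determined by a closed walk from $j$ that traverses each non-loop arrow twice, where each step is labelled by its map and its orientation. The template is $1$-separated, so for a large $\lambda=\lambda(d)$,

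$$\sum_{\text{diagrams}\,\ni j}e^{-\lambda\ell}\le\sum_{i\ge1}\Big(4\max_k\sum_{l\ne k}e^{-\lambda|\theta_k-\theta_l|^2/2}\Big)^i\le1. \tag{7}$$

On $\{Z\ge s\}$, the density of $(X_k)_{k\in J}$ is at most $2^{d\ell}e^{-s/(4\sigma^2)}$ times the Gaussian density of variance $2\sigma^2$. Let $s\ge\ell/26$, and let $F$ be an affine function of these coordinates with $|\nabla F|\ge1/2$. For small $\sigma$ it follows that

$$\Pr(Z\ge s)\le p_\sigma e^{-\lambda\ell-s},\qquad \Pr(Z\ge s,\ |F|\le u)\le p_\sigma u\,e^{-\lambda\ell-s}. \tag{8}$$

With (7), this gives the tail bound for $Z_j$.

For all indices $k,l$ we have

$$\tfrac12|y_l-x_k|^2-\tfrac12|y_k-x_k|^2\ge\tfrac15|\theta_l-\theta_k|^2-2|x_k-\theta_k|^2. \tag{9}$$

This is trivial for $l=k$. For $l\ne k$ it holds because the left side is at least $\frac14|y_l-y_k|^2-|y_k-x_k|^2$.

i) If $\pi(j)\ne j$, let $J$ be the cycle of $\pi$ through $j$ and let $\pi'$ be the identity. On $J$, the map $\pi$ costs no more than the identity. So (9) gives $\ell\le10Z$, and the diagram is active. Hence $|z_j-x_j|\le\ell+2\sqrt Z\le CZ_j$.

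ii) Let $\pi'$ be obtained from $\pi$ by making the reassignments in $\Gamma$. Let $J$ be the union of the cycles of $\pi$ that meet $\Gamma$. This is a diagram, and $W(\Gamma)$ is the cost of $\pi'$ minus the cost of $\pi$ on $J$. Since $\pi$ costs no more than the identity on $J$,

$$W(\Gamma)\ge[\operatorname{cost}\pi'-\operatorname{cost}\mathrm{id}]+[\operatorname{cost}\pi-\operatorname{cost}\mathrm{id}]\ge\ell/5-4Z .$$

Each $w_{il}$ on $\Gamma$ has the form $x_k-x_{k'}$ with $\pi'(k)=\pi(k')$. Therefore
$$|\Gamma|\le\ell+2\sum_{k\in J}|x_k-\theta_k|\le3\ell+Z.$$
The assumption now gives $\ell/5-4Z\le4r\ell+rZ$. So the diagram is active, and the claim follows.

iii) For a cycle, $W(\Gamma)$ is an affine function of $x$ determined by the diagram and by $Y$. Its gradient has a component $y_{\pi(k)}-y_{\pi'(k)}$ of norm at least $1/2$. If the cycle contributes to $f_j$ and $s\le Z<2s$, then $1+2|\Gamma|\le Cs$ and $|W(\Gamma)|\le Cts$. Apply the second bound in (8). Sum over $s=2^i\ell/26$ with $i\ge0$, and then over diagrams using (7). ∎

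The map $Y\mapsto(Ez_j)_j$ is continuous on $\mathcal Y$, because ties have probability zero. By Lemma 2 i), its values lie within $p_\sigma$ of $\theta$. Brouwer's theorem gives a cloud $Y^*$ with

$$y^*_j=Ez_j,\qquad\|Y^*-\theta\|\le p_\sigma. \tag{10}$$

Put $\mu^*=\sum_j\delta_{y_j^*}$. Until the end of Lemma 4 we take $Y=Y^*$.

We parametrize $b$ by a vector $a\in\mathbb R^n$, giving the point $z_l$ the value $\frac12|y_l^*-z_l|^2-a_l$. Write $A_a$ for the resulting function. Then $\sum_kb_k=G_{\mu^*}(x)-\sum_la_l$. Define the *slacks* $s_{jl}=W_{jl}+a_l-a_j$. Expanding the square gives

$$A_a(y_j^*+u)=a_j+\langle u,y_j^*-z_j\rangle+\tfrac12|u|^2-g_j(u),\qquad g_j(u)=\max_{l\ne j}\big(\langle u,w_{jl}\rangle-s_{jl}\big)_+ . \tag{11}$$

Let $r_{jl}$ be the minimum of $r$ and of the ratios $W(\Gamma)/|\Gamma|$ over all cycles that use the arc $(j,l)$. It is almost surely positive, and it equals $r$ on quiet clouds.

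**Lemma 3.** *There is a measurable choice $a^\circ(x)$ with $Ea^\circ=0$ and with slacks $s_{jl}\ge r_{jl}|w_{jl}|$, such that*

$$EA_{a^\circ}(y)\ge\tfrac1{10}\operatorname{dist}(y,Y^*)^2\qquad\text{for all }y\in\mathbb R^d.$$

*Proof.* The arc weights $W_{jl}-r_{jl}|w_{jl}|$ have no negative cycle. For $\varphi\in[0,r]^n$, let $a_j^\circ$ be the minimum, over paths starting at $j$, of the weight of the path plus the value of $\varphi$ at its end. The trivial path is allowed. The triangle inequality for shortest paths gives the slack bound.

If $a_j^\circ<\varphi_j$, a minimizing path satisfies the hypothesis of Lemma 2 ii). Hence $0\le\varphi_j-a_j^\circ\le CZ_j$ in all cases. So the continuous map $\varphi\mapsto E(\varphi-a^\circ)$ sends $[0,r]^n$ into $[0,p_\sigma]^n$. At a fixed point, $Ea^\circ=0$ and $|a_j^\circ|\le p_\sigma+CZ_j$.

Let $|u|\le r/4$. An arc contributes to $g_j(u)$ only if $r_{jl}<|u|$, so $g_j(u)\le|u|f_j(x;Y^*,|u|)$. By (10), (11) and Lemma 2 iii),
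$$EA_{a^\circ}(y_j^*+u)\ge(\tfrac12-p_\sigma)|u|^2.$$

Now let $\operatorname{dist}(y,Y^*)\ge r/4$, and put $T_l=|y_l^*-z_l|^2+|a_l^\circ|$. Then

$$A_{a^\circ}(y)\ge\min_l\big(\tfrac14|y-y_l^*|^2-T_l\big)\ge\tfrac18\operatorname{dist}(y,Y^*)^2-\sum_l\big(T_l-\tfrac18|y-y_l^*|^2\big)_+ .$$

The expectation of the last sum is at most
$$C\sum_l|y-y_l^*|^{-2d}\,ET_l^{d+1}\le C\max_lET_l^{d+1}.$$
By Lemma 2, this tends to zero with $\sigma$, uniformly over templates. This proves the bound for small $\sigma$. ∎

*Proof of Theorem 1 i).* Taking expectations in (4) gives

$$EG_\mu-EG_{\mu^*}\ge\tfrac1{10}\int\operatorname{dist}(y,Y^*)^2\,d\mu(y) \tag{12}$$

for every $\mu$. So $\mu^*$ is a population barycenter. Any other one is carried by $Y^*$ and gives equality in (4) almost surely. The slacks are almost surely positive, so $y_j^*$ is then sent only to $z_j$. Thus each $y_j^*$ has mass one. ∎

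### 3.3 Bounded Support and the Central Limit Theorem

In this subsection, constants may depend on the template and on $\sigma$.

For fixed $x$, the inequality $f_j(x;Y,t)>s$ is decided by the signs of a bounded number of affine functions of $(Y,t,s)$. So (5) applies to these sets with $h=C\log N$. Also $f_j\le C(1+|x|)$, which with high probability is at most $\log N$ on the whole sample. Integrating (5) over $s$, we find that with high probability

$$E_Nf_j(\cdot\,;Y,t)\le2p_\sigma t+C(\log N)^2/N\qquad\text{for all }j,\ Y\in\mathcal Y,\ 0\le t\le r. \tag{13}$$

Convergence in $W_2$ would still allow many light atoms far from $Y^*$. The next lemma excludes them.

**Lemma 4.** *For every sufficiently small $\rho>0$, with high probability every barycenter has mass one in each ball $B(y_j^*,\rho)$.*

*Proof.* Let $\rho<r/4$. Uniformly in $y$, we have

$$E_NA_{a^\circ}(y)\ge\tfrac1{20}\operatorname{dist}(y,Y^*)^2-o_P(1). \tag{14}$$

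On compact sets this follows from Lemma 3, the law of large numbers and equicontinuity. For large $|y|$ it follows from $A_{a^\circ}(y)\ge\frac12|y|^2-C(1+|y|)(1+|x|^2)$.

Take an optimal certificate, with vectors $a$, slacks $s_{jl}$ and functions $g_j$. Put $\bar a=E_Na$. By (4) and (14),
$$\sum_j\bar a_j=E_NG_{\mu^*}-\min_\mu E_NG_\mu=o_P(1).$$
Feasibility at $y_j^*$ gives $\bar a_j\ge E_Ng_j(0)\ge0$. Hence $\bar a=o_P(1)$.

We now modify this certificate. Call an arc *tight* if $r_{jl}<2\rho$, and set

$$t_{jl}=\begin{cases}\min(s_{jl},\rho|w_{jl}|)&\text{if }(j,l)\text{ is tight},\\ \frac12r_{jl}|w_{jl}|&\text{otherwise.}\end{cases}$$

The weights $W_{jl}-t_{jl}$ have no negative cycle. Indeed, if all arcs of $\Gamma$ are tight, then $\sum t_{jl}\le\sum s_{jl}=W(\Gamma)$. Otherwise $W(\Gamma)/|\Gamma|\ge2\rho$, and every arc of $\Gamma$ has $t_{jl}\le\frac12|w_{jl}|W(\Gamma)/|\Gamma|$.

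Shortest paths therefore give a vector $a'$ with slacks at least $t_{jl}$. Since $t_{jl}\le r|w_{jl}|$, it satisfies $\|a'\|\le C(1+|x|^2)$. For clouds with no tight arc we take $a'=a^\circ$ instead. The probability of having a tight arc tends to zero with $\rho$. Thus

$$E_N\|a'-a^\circ\|\le\epsilon(\rho)+o_P(1),\qquad\text{where }\epsilon(\rho)\to0\text{ as }\rho\to0. \tag{15}$$

Finally, add a common vector to $a'$ on the quiet clouds so that $E_Na'=\bar a$. Quiet clouds have positive probability, so this vector has norm at most $C\epsilon(\rho)+o_P(1)$. Hence (15) persists with a larger $\epsilon$. Before this change, the slacks of a quiet cloud were at least $r|w_{jl}|\ge3r/4$. For small $\rho$ they remain at least $t_{jl}=\frac12r|w_{jl}|$ with high probability.

Let $g_j'$ belong to $a'$. We check feasibility in three regions.

- If $|u|\le\rho$, the definition of $t_{jl}$ gives $g_j'(u)\le g_j(u)$. So $E_NA_{a'}(y_j^*+u)\ge E_NA_a(y_j^*+u)\ge0$.
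- If $\rho\le|u|\le r/4$, only arcs with $r_{jl}<2|u|$ contribute to $g'_j(u)$, and $-t_{jl}\le g_j(0)$. So $g_j'(u)\le g_j(0)+|u|f_j(x;Y^*,2|u|)$. By (10), (11) and (13), $E_NA_{a'}(y_j^*+u)\ge(\frac12-4p_\sigma)|u|^2-o_P(1)$.
- If $\operatorname{dist}(y,Y^*)\ge r/4$, then (14) and (15) give $E_NA_{a'}(y)\ge r^2/320-\epsilon(\rho)-o_P(1)$.

So with high probability $a'$ is a certificate, and $E_NA_{a'}>0$ outside the balls $B(y_j^*,\rho)$. It has the same value as $a$, so it is optimal. Every barycenter is therefore carried by these balls.

For a quiet cloud, $z_j$ is the only minimizer in $A_{a'}$ throughout the $j$th ball. That ball is sent entirely to $z_j$, and hence has mass one. ∎

*Proof of Theorem 1 ii)–iv).* Select a barycenter measurably, and work on the event of Lemma 4. Call its atoms in the $j$th ball the $j$th *cluster*. Let $T_{ij}$ be the set of points of $X^i$ that receive mass from this cluster, and put

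$$\Xi=\max_j\sum_{i=1}^N\big(\operatorname{diam}T_{ij}+\mathbf 1\{\#T_{ij}\ge2\}\big).$$

By Lemma 1, each atom is the mean of its targets. So the clusters have diameter at most $\Xi/N$, and there are at most $n^{1+\Xi}$ atoms. We will prove iv) and $\Xi=O_P(1)$. Applied to a barycenter that maximizes $\Xi$, this gives ii) and iii).

*A self-bounding inequality.* Let $Y\in\mathcal Y$ and $t\le r$. Suppose that for every $j$ the $j$th cluster lies within distance $t$ of $y_j$.

For a given cloud, the flow from the clusters to the points $z_l$ is doubly stochastic. So if cluster $j$ sends mass to $z_l$ with $l\ne j$, the arc $(j,l)$ lies on a cycle $\Gamma$ of arcs that carry mass. For each arc $(j',l')$ of $\Gamma$, choose an atom $y'_{j'}$ of cluster $j'$ that is sent to $z_{l'}$. Cyclical monotonicity gives $\sum\langle y'_{j'},w_{j'l'}\rangle\ge0$. By (6), $W(\Gamma)\le t|\Gamma|$. Therefore $1+2|z_l-z_j|\le f_j$.

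Put $\Sigma(Y,t)=\max_j\sum_if_j(X^i;Y,t)$ and $\Psi_N(Y)=Y-E_N(z_j)_j$. We have shown that

$$\Xi\le\Sigma(Y,t),\qquad N\|\Psi_N(Y)\|\le Nt+\Sigma(Y,t). \tag{16}$$

Let $\hat Y$ consist of one atom from each cluster, and let $t$ be the largest cluster diameter. Then (13) and (16) give $\Xi\le2p_\sigma\Xi+C(\log N)^2$. So with high probability

$$\Xi\le C(\log N)^2,\qquad\|\Psi_N(\hat Y)\|\le C(\log N)^2/N. \tag{17}$$

*The central limit theorem.* Let $F(Y)=E\min_\pi\frac12\sum_k|X_k-y_{\pi(k)}|^2$. This is the $k$-means objective of a Gaussian law on $\mathbb R^{nd}$, evaluated at the $n!$ distinct rearrangements of $Y$. It is therefore twice differentiable [15, Lemma C], and its gradient is $\Psi=E\Psi_N$. By (12), its Hessian $Q$ at $Y^*$ is positive definite.

The functions $x\mapsto z_j$, indexed by $Y$, are finite sums of coordinate functions multiplied by indicators from Vapnik–Chervonenkis classes. So they form a Donsker class. They also depend continuously on $Y$ in $L^2$. Lemma 4 gives $\hat Y\to Y^*$ in probability. By (17) and [18, Lemma 19.24],

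$$\sqrt N\,\Psi(\hat Y)=-\sqrt N\,\Psi_N(Y^*)+o_P(1).$$

Hence $\sqrt N(\hat Y-Y^*)=-Q^{-1}\sqrt N\,\Psi_N(Y^*)+o_P(1)$, which proves iv).

*Removing the logarithms.* Put $q=nd$ and fix $M\ge1$. Let $s\le C(\log N)^2$ be a power of two. We bound the probability of the event that $s<\Xi\le2s$, that $\|\hat Y-Y^*\|\le M/\sqrt N$, and that at least $cN$ clouds are quiet.

The ball $\|Y-Y^*\|\le M/\sqrt N$ has an $(s/N)$-net of at most $(CM\sqrt N/s)^q$ points. On our event, (16) applies to some net point $Y$ with $t=3s/N$. Writing $\Sigma=\Sigma(Y,t)$, we obtain

$$\Sigma>s,\qquad N\|\Psi_N(Y)\|\le4\Sigma .$$

Fix a net point $Y$. Condition on which clouds are quiet and on the values of all the other clouds. This determines $\Sigma$, since $f_j=0$ on quiet clouds. Quiet clouds also have $z_j=x_j$. So $N\Psi_N(Y)$ is a constant minus a sum of at least $cN$ independent copies of a bounded vector with bounded density. By the local limit theorem, its density is at most $CN^{-q/2}$. Summing over the net, our event has probability at most

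$$CM^q\max_YE\big[(\Sigma/s)^q;\ \Sigma>s\big].$$

By Lemma 2 iii), each of the $n$ sums defining $\Sigma$ has mean at most $3p_\sigma s\le s/2$. By the same lemma and Rosenthal's inequality, its centered $q$th absolute moment is at most $Cs^{q/2}$. The probability is therefore at most $CM^qs^{-q/2}$.

Sum over the powers of two $s\ge s_0$ and let $N\to\infty$. Then let $s_0\to\infty$, and finally $M\to\infty$. In view of (17) and iv), this gives $\Xi=O_P(1)$. ∎

### 3.4 Splitting Atoms and Moving Points

We turn to Theorem 2. In this subsection $\mu$ is a finitely supported measure of mass $n$, and $B_s$ is the open ball of radius $s$ about the origin of $\mathbb R^d$.

Given a ball $U$ and $\varepsilon>0$, form $\mu'$ by splitting each atom $y\in U$ equally among the $2d$ points $y\pm\varepsilon e$, where $e$ runs through the coordinate vectors. Define

$$D_{U,\varepsilon}(x)=H_{\mu'}(x)-H_\mu(x).$$

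This is nonnegative, since the pieces may keep their old targets. It is convex in $\varepsilon$ and vanishes at $\varepsilon=0$, so it is nondecreasing in $\varepsilon$. Moreover,

$$G_{\mu'}(x)-G_\mu(x)=\tfrac12\varepsilon^2\mu(U)-D_{U,\varepsilon}(x). \tag{18}$$

We use the following local form of the Bourgain–Brezis inequality ([9]; see [19, Theorem 10]). If a finite vector measure $T$ is divergence free in $B_2$, and $v\in C_c^\infty(B_1;\mathbb R^d)$, then

$$\Big|\int v\cdot dT\Big|\le C\,|T|(B_2)\,\|Dv\|_{L^d}. \tag{19}$$

This follows from the statement for smooth fields by mollification and Poincaré's inequality.

Let $0<\tau\le1/10$. Call a cloud *$\tau$-local* if every matched pair with an end in $B_4$ has length at most $9\tau$.

**Lemma 5.** *Let $v\in C_c^\infty(B_1;\mathbb R^d)$ satisfy $\|Dv\|_{L^d}\le2$, $\|Dv\|_\infty\le1/\tau$ and $\varepsilon\|v\|_\infty\le\tau$. Put $V=(v(x_k))_k$. If both clouds $x\pm\varepsilon V$ are $\tau$-local, then*

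$$H_\mu(x+\varepsilon V)+H_\mu(x-\varepsilon V)-2H_\mu(x)\le2D_{B_3,C_1\varepsilon}(x),$$

*where $C_1$ depends only on $d$.*

*Proof.* Glue optimal plans for $x+\varepsilon V$ and $x-\varepsilon V$ along $\mu$. This gives a measure on triples $(y,k,l)$, and integrals over triples refer to it. The left side of the claim equals

$$\int\langle y,x_k+x_l\rangle-2H_\mu(x)+\varepsilon\int\langle y,v(x_k)-v(x_l)\rangle. \tag{20}$$

Put $\mathcal L=\int_{y\in B_3}|x_k-x_l|$. We build a plan to $x$ from the measure that is split at scale $\varepsilon'$. For a triple with $y\in B_3$, send its share of $y+\varepsilon'e$ to whichever of $x_k,x_l$ has the larger $e$-coordinate. Send its share of $y-\varepsilon'e$ to the other point. For the remaining triples, send half of the mass to each point. This plan is feasible, and it shows that

$$2D_{B_3,\varepsilon'}(x)\ge\int\langle y,x_k+x_l\rangle-2H_\mu(x)+\varepsilon'\mathcal L/d .$$

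It remains to bound the last integral in (20) by $C\mathcal L$.

By locality, triples with $y\notin B_3$ have $x_k,x_l\notin B_2$, so they contribute nothing. For the other triples, the segment from $x_l$ to $x_k$ stays within $10\tau$ of $y$. Let $T$ be the vector measure obtained by summing these oriented segments with their masses. Every point of the cloud in $B_2$ starts and ends one unit of mass, so $T$ is divergence free in $B_2$. Along each segment,

$$\langle y,v(x_k)-v(x_l)\rangle=\int_{x_l}^{x_k}\langle y-z,Dv(z)\,dz\rangle+\big[\langle z,v(z)\rangle\big]_{x_l}^{x_k}-\int_{x_l}^{x_k}\langle v,dz\rangle .$$

After integration over the triples, the first term is at most $10\mathcal L$. The second term cancels. The third is at most $C\mathcal L$ by (19). ∎

The next lemma supplies the fields to which Lemma 5 will be applied.

**Lemma 6.** *For every $\Lambda$ there are divergence-free fields $v_1,\dots,v_M\in C_c^\infty(B_1;\mathbb R^d)$ such that, with $v_u=\sum_\alpha u_\alpha v_\alpha$,*

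$$\|Dv_u\|_{L^d}\le|u|\quad\text{for all }u\in\mathbb R^M,\qquad\sum_\alpha\int|v_\alpha|^2\ge\Lambda|B_1|.$$

*Proof.* Fix a nonzero $\psi\in C_c^\infty(B_1)$ and put $\nabla^\perp=(-\partial_2,\partial_1,0,\dots,0)$. Take the fields $\nabla^\perp(\psi\phi)$, where $\phi$ is $|k|^{-1-d/2}\cos\langle k,z\rangle$ or $|k|^{-1-d/2}\sin\langle k,z\rangle$. Here we use one $k$ from each pair $\pm k\in\mathbb Z^d$ with $0<|k|\le k_0$.

These functions $\phi$ are orthogonal and uniformly bounded in $H^{1+d/2}$ of the torus. That space embeds in $W^{2,d}$. After dividing the fields by a constant, we obtain the first bound for every $k_0$.

The two fields of frequency $k$ contribute at least $c|k|^{-d-2}(k_1^2+k_2^2)$ to the sum. The resulting series diverges as $k_0\to\infty$. ∎

We also need a criterion for locality. Call a cloud *$\tau$-anchored in $B_s$* if every closed ball of radius $\tau$ centered in $B_s$ contains both ends of a matched pair.

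**Lemma 7.** *i) A cloud that is $\tau$-anchored in $B_5$ is $\tau$-local.*

*ii) Let $x$ be $\tau$-anchored in $B_7$ and have $p$ points in $B_6$. Obtain $x'$ by moving each point of $x$ in $B_1$ by at most $2\tau$. Then every optimal plan $\gamma'$ for $x'$ satisfies*
$$\int_{x_k\in B_6}|y-x_k|\,d\gamma'\le43\tau p.$$

*Proof.* Choose $b$ with equality in (4) for $x$, and put $s(y,k)=\frac12|y-x_k|^2-b_k-A(y)\ge0$. For a matched pair $(y',x_l)$,

$$s(y,k)\ge s(y,k)-s(y,l)-s(y',k)+s(y',l)=\langle y-y',x_l-x_k\rangle .$$

Suppose that $x$ is $\tau$-anchored in $B_{t+1}$ and that $x_k\in B_t$. Let $e$ be a unit vector in the direction of $y-x_k$. Choose the pair $(y',x_l)$ within $\tau$ of $x_k+4\tau e$. This gives

$$s(y,k)\ge3\tau|y-x_k|-25\tau^2. \tag{21}$$

By symmetry, the same bound holds if $y\in B_t$. Since $s$ vanishes on matched pairs, i) follows.

For ii), let $\gamma$ be optimal for $x$. The optimality of $\gamma'$ and the equality of the marginals give

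$$\int s\,d\gamma'=\int\langle y,x_k\rangle\,d(\gamma-\gamma')\le\int\langle y-x_k,x_k-x_k'\rangle\,d(\gamma-\gamma')\le18\tau^2p+2\tau\int_{x_k\in B_6}|y-x_k|\,d\gamma' .$$

Bounding the left side from below by (21) proves the claim. ∎

### 3.5 Convex Functions That Are Mostly Affine

The Laplacian of a convex function that is affine near most points must be concentrated on a small set. We show that this concentration is visible in truncated second differences at many scales. One ingredient is that a concentrated Hessian has nearly rank one. This is an elementary quantitative relative of Alberti's theorem [3].

Let $\mathcal B\subset\mathbb R^M$ be a ball. Let $\mathcal B'$ be the concentric ball of twice the volume, and let $t_1$ be a quarter of the difference of their radii. For a convex function $\Phi$ on $\mathbb R^M$, let $\nu$ be the positive measure $\Delta\Phi$, and put

$$\omega_t(u)=\max_{|e|=1}\big(\Phi(u+te)+\Phi(u-te)-2\Phi(u)\big).$$

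**Lemma 8.** *Suppose that $\Phi$ is $A_0$-Lipschitz on $\mathcal B'$. There are $\kappa\in(0,1)$ and $K_0$, depending only on $M$, $\mathcal B$ and $A_0$, such that for all $K\ge K_0$ and $0<t_0<t_1$,*

$$\Big(\nu(\mathcal B)-2^MK\,\big|\mathcal B'\cap\{\omega_{t_0}>0\}\big|\Big)\log\frac K{K_0}\le\int_{t_0}^{t_1}\Big(|\mathcal B|+\int_{\mathcal B'}\min\Big\{\frac{\omega_{\kappa t}}{(\kappa t)^2},\frac K{\kappa^3}\Big\}\Big)\frac{dt}t .$$

*Proof.* In this proof, constants depend on $M$, $\mathcal B$ and $A_0$. For $u\in\mathcal B$ and $t\le t_1$, put

$$h_t(u)=\frac{\nu(B(u,t))}{|B(u,t)|},\qquad S_t=\{u\in\mathcal B:K_0\le h_t(u)\le K\}.$$

The mean of $\Phi$ over the sphere of radius $t$ about $u$ is convex in $t$, and its left derivative is $th_t(u)/M$. So $th_t(u)$ is nondecreasing and at most $MA_0$. We take $K_0\ge MA_0/t_1$, so that $h_{t_1}\le K_0$.

Suppose $h_{t_0}(u)\ge K$, and let $t_2$ be the infimum of the $t\ge t_0$ with $h_t(u)\le K_0$. Then $th_t(u)\le t_2K_0$ for all $t\le t_2$. Hence $t_0\le t_2K_0/K$, and $u\in S_t$ whenever $t_2K_0/K\le t<t_2$. Therefore

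$$\nu(\mathcal B\cap\{h_{t_0}\ge K\})\log\frac K{K_0}\le\int_{t_0}^{t_1}\nu(S_t)\frac{dt}t. \tag{22}$$

Next, restrict $\nu$ to $\mathcal B\cap\{h_{t_0}<K\}$ and convolve it with the uniform probability on a ball of radius $t_0/2$. The resulting density is at most $2^MK$ and vanishes outside $\mathcal B'$. It also vanishes at every $u$ with $\omega_{t_0}(u)=0$, because $\Phi$ is then affine on $B(u,t_0)$. Thus

$$\nu(\mathcal B\cap\{h_{t_0}<K\})\le2^MK\,|\mathcal B'\cap\{\omega_{t_0}>0\}|. \tag{23}$$

It remains to bound $\nu(S_t)$. Put $s=t/4$. Let $\rho_s$ be a standard mollifier of radius $s$, and let $Q=D^2(\Phi*\rho_s)$. Let $S'$ and $S''$ be the neighborhoods of $S_t$ of radii $s$ and $2s$. Then
$$\nu(S_t)\le\int_{S'}\operatorname{tr}Q.$$
Considering a maximal $2t$-separated subset of $S_t$ shows that $|S'|\le C/K_0$.

Let $\lambda$ be the largest eigenvalue of $Q$. Since $Q$ is positive semidefinite,
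$$(\operatorname{tr}Q-\lambda)^2\le(\operatorname{tr}Q)^2-\operatorname{tr}(Q^2).$$
The right side is the divergence of $((\operatorname{tr}Q)\,\mathrm{Id}-Q)\nabla(\Phi*\rho_s)$. Integrate it against a fixed cutoff that equals one within distance $t_1$ of $\mathcal B$ and vanishes beyond distance $2t_1$. The result is at most $C$, because the gradient is bounded and $\operatorname{tr}Q$ has bounded integral there. By the Cauchy–Schwarz inequality,

$$\int_{S'}(\operatorname{tr}Q-\lambda)\le C/\sqrt{K_0}.$$

Put $\varepsilon=\kappa t$ with $\kappa\le1/4$. Taylor's formula gives

$$\lambda(u)\le\varepsilon^{-2}(\omega_\varepsilon*\rho_s)(u)+C\varepsilon s^{-M-1}\nu(B(u,2s)).$$

Hence $\int_{S'}\lambda\le\int_{S''}\omega_\varepsilon/\varepsilon^2+C\kappa$.

Finally, let $u\in S_t$, and subtract from $\Phi$ a supporting affine function at $u$. The difference is nonnegative and subharmonic, and its mean on $\partial B(u,t)$ is at most $t^2K/M$. So it is at most $Ct^2K$ on $B(u,3t/4)$. Thus $\omega_\varepsilon/\varepsilon^2\le CK/\kappa^2$ on $S''$.

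Choose $\kappa$ small and $K_0$ large, so that $CK/\kappa^2\le K/\kappa^3$ and $C\kappa+C/\sqrt{K_0}\le|\mathcal B|$. Then $\nu(S_t)$ is at most the bracket on the right side of the lemma. Together with (22) and (23), this completes the proof. ∎

### 3.6 Lower Bounds on the Support

Put $R=\log\sigma$ in case (A). In case (B), put $R=\log n$ and scale the cube to have volume $n$. In this subsection $o(1)$ refers to the limit $R\to\infty$.

**Lemma 9.** *For large $R$, the following hold in both cases.*

*i) Some measure $\mu_0$ of mass $n$ satisfies $EG_{\mu_0}(X)\le C_0nR$, where $C_0$ depends only on $d$.*

*ii) There are at least $cnR^{-d}$ disjoint balls of radius $8R$ on which $X$ has intensity $1+o(1)$. For any one of them, let $B$ be the concentric ball of radius $R$ and let $I=\{k:X_k\in B\}$. With probability $1-o(1)$, the conditional law of $(X_k)_{k\in I}$, given $I$ and the other points, has density between $1/2$ and $2$ relative to the uniform law on $B^I$.*

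*Proof.* In case (B), part ii) is immediate. Part i) follows from the known matching bounds in the unit cube. The expected squared $W_2$ distance from the empirical measure to the uniform law is $O(n^{-1}\log n)$ for $d=2$ [5], and $O(n^{-2/d})$ for $d\ge3$ [12].

Now consider case (A). For ii), place the balls in the central cube of side $L/2$. There the intensity is a Riemann sum for a Gaussian integral, and it equals $1+o(1)$. With probability $1-o(1)$ we have $|I|\le CR^d$, and every $\theta_k$ with $k\in I$ lies within $\sigma^{3/2}$ of $B$. The logarithm of the conditional density then varies by at most $CR^{d+1}\sigma^{-1/2}=o(1)$.

For i), put $T=\sigma\log\sigma$. Let $X_k'=X_k$ if $|X_k-\theta_k|\le T$, and $X_k'=\theta_k$ otherwise. Let $q$ be the uniform density on the centered unit cube. Put $q_k=q(\cdot-X_k')$ and $\mu_0=\sum_kEq_k$. The measure $\mu_0$ has density one at all points farther than $T$ from the complement of $[\frac12,L+\frac12]^d$. Call $k$ *interior* if $\theta_k$ is farther than $3T$ from this complement.

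Replacing every $\delta_{X_k}$ by $q_k$ has expected quadratic cost at most $Cn$. At most $CnT/L$ indices are not interior. Replacing their $q_k$ by $Eq_k$ therefore costs at most $Cn\sigma^2T/L\le Cn$.

For interior $k$, move $\delta_{X_k'}$ along straight lines to the uniform law on $B(\theta_k,T)$. The flux $J_k$ of this motion is supported in that ball and satisfies $|J_k(z)|\le C|z-X_k'|^{1-d}$. The fields $j_k=q*(J_k-EJ_k)$ are independent and centered, and

$$\operatorname{div}j_k=q_k-Eq_k,\qquad E\|j_k\|_{L^2}^2\le C\log\sigma .$$

Their sum $j$ is supported where $\mu_0$ has density one. Peyre's inequality $W_2(\mu_0,\mu_1)\le2\|\mu_1-\mu_0\|_{\dot H^{-1}(\mu_0)}$ [14] gives
$$EW_2(\mu_0,\mu_0+\operatorname{div}j)^2\le4E\|j\|_{L^2}^2\le Cn\log\sigma.$$
The triangle inequality finishes the proof. ∎

The following proposition is the core of Theorem 2.

**Proposition 1.** *For every $\beta\ge1$ there is $R_0(d,\beta)$ with the following property. Fix a model of type (A) or (B) with $R\ge R_0$. If $K$ is sufficiently large in terms of this model and $\beta$, then no finitely supported measure $\mu$ of mass $n$ satisfies all three of the following conditions.*

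*(a) $EG_\mu(X)\le20C_0nR$.*

*(b) $E\min\{D_{U,\varepsilon}(X)/\varepsilon^2,\,K^2\}\le\mu(U)+1$ for all balls $U$ and all $\varepsilon>0$.*

*(c) For every ball $U$, with probability at least $1-K^{-2}$, either $D_{U,K^{-\beta}}(X)=0$ or $H_\mu$ is affine on the ball of radius $K^{-\beta}$ about $X$.*

*Proof.* Let $\Lambda$ be a large multiple of $\beta+1$, with a factor depending only on $d$. Take the fields of Lemma 6. Choose $\tau\le1/10$ with

$$9\tau\sum_\alpha\|v_\alpha\|_\infty\|Dv_\alpha\|_\infty\le1,\qquad2\tau\sum_\alpha\|Dv_\alpha\|_\infty\le1 .$$

Put $\tau'=c'\tau^{d+1}$ for a small constant $c'=c'(d)$. All these choices are made before $R$ is chosen. Suppose that $\mu$ satisfies (a)–(c).

*Step 1: a region where transport is local.* By (a), one of the balls in Lemma 9 contains points whose expected total transport cost is at most $CR^{d+1}$. Translate and rescale so that this ball becomes $B_8$. The expected cost is now at most $CR^{d-1}$. Condition (b) is unchanged, and (c) holds with $K^{-\beta}/R$ in place of $K^{-\beta}$.

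Counts of points are sums of independent indicators. Apply Chebyshev's inequality to a fixed finite family of balls, and Markov's inequality to the cost. With probability $1-o(1)$, the following hold:

- $|I|\ge cR^d$, and $B_8$ contains at most $CR^d$ points;
- for $t\in\{\tau,\tau'\}$, every ball of radius $t/2$ centered in $B_7$ contains at least $ct^dR^d$ points;
- the total cost of the points in $B_8$ is at most $R^{d-1/2}$.

For large $R$, these properties imply that $X$ is $\tau'$-anchored in $B_7$.

Call $I$, together with the points outside $B_1$, the *exterior*. For a given exterior, we identify clouds with elements of $\Omega=B_1^I$. We write $E_0$ for the uniform average over $\Omega$. Let $w(x)$ be the $W_\infty$ distance between the uniform law on $(x_k)_{k\in I}$ and the uniform law on $B_1$. Under $E_0$, the function $w$ tends to zero in probability as $|I|\to\infty$. By Lemma 9 ii), $w(X)\le\tau'$ with probability $1-o(1)$.

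Assume that $X$ has all these properties, and let $x'\in\Omega$ satisfy $w(x')\le\tau'$. By Birkhoff's theorem, some relabelling of $x'$ satisfies $\|x'-X\|\le2\tau'$. Apply Lemma 7 ii) with $\tau'$. Every ball of radius $\tau/2$ centered in $B_5$ then contains a point $X_k$ such that $x_k'$ is matched to a point within $C\tau'\tau^{-d}\le\tau/2$ of $X_k$. So $x'$ is $\tau$-anchored in $B_5$, and hence it is $\tau$-local.

Call an exterior *regular* if $|I|\ge cR^d$, the density bound of Lemma 9 ii) holds, and every $x'\in\Omega$ with $w(x')\le\tau'$ is $\tau$-local. For large $R$, regular exteriors have probability at least $1/2$. Also $\mu(B_3)\le CR^d$, since a local cloud receives this mass inside $B_4$.

*Step 2: a lower bound on the Laplacian.* Fix a regular exterior. Let $\chi:\Omega\to[0,1]$ equal one where $w\le\tau'/4$, vanish where $w\ge\tau'/2$, and be affine in $w$ in between. This function does not depend on $\mu$, and it is $(4/\tau')$-Lipschitz for the norm $\|\cdot\|$. Put

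$$V_\alpha(x)=(v_\alpha(x_k))_{k\in I},\qquad T_ux=x+\sum_\alpha u_\alpha V_\alpha(x),\qquad\Phi_x(u)=H_\mu(T_ux).$$

The function $\Phi_x$ is convex on $\mathbb R^M$. Let $\nu_x=\Delta\Phi_x$.

For small $u$, the map $T_u$ is a diffeomorphism of $\Omega$. A change of variables and an integration by parts show that near zero the measure $E_0[\chi\nu_x]$ has the density

$$\mathcal D(u)=-\sum_\alpha E_0\big\langle\nabla H_\mu,\ \operatorname{div}(\chi_uV_{\alpha,u}\otimes V_{\alpha,u})\big\rangle .$$

Here $\chi_u=(\chi/\det DT_u)\circ T_u^{-1}$ and $V_{\alpha,u}=V_\alpha\circ T_u^{-1}$. There is no boundary term, since the $v_\alpha$ have compact support. The formula extends from smooth convex functions to $H_\mu$ by mollification.

Almost everywhere, $\nabla_kH_\mu(x)$ is the mean of the mass sent to $x_k$. Thus $\zeta=x-\nabla H_\mu(x)$ satisfies $|\zeta_k|\le9\tau$ on $\{w\le\tau'\}$. Since $\operatorname{div}V_\alpha=0$,

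$$\mathcal D(0)=\sum_\alpha E_0\big[\chi|V_\alpha|^2+\chi\langle\zeta,DV_\alpha V_\alpha\rangle+\langle\zeta,V_\alpha\rangle\langle\nabla\chi,V_\alpha\rangle\big].$$

The set $\{\chi<1\}$ has uniform probability $o(1)$. So the first term contributes at least $(\Lambda-o(1))|I|$, and the third contributes $o(1)|I|$. By the choice of $\tau$, the second is at most $|I|$ in absolute value. For large $R$ we get $\mathcal D(0)\ge\frac34\Lambda|I|$.

From now on the model is fixed. The divergences in the formula for $\mathcal D(u)$ do not depend on $\mu$, and they are continuous in $u$ with values in $L^1$. For small $u$ they are supported in $\{w\le\tau'\}$, where $|\nabla_kH_\mu|\le2$. Hence there is a radius $\varrho\in(0,1)$, independent of $\mu$, of $K$ and of the regular exterior, such that the following hold for $|u|\le3\varrho$:

- $\mathcal D(u)\ge\Lambda|I|/2$;
- $T_u$ moves each point by at most $\tau'/4$ and has Jacobian at least $1/2$;
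- for $|e|=1$, the field $v_e\circ(\mathrm{id}+v_u)^{-1}$ satisfies the two derivative bounds of Lemma 5.

Let $\mathcal B=B(0,\varrho)\subset\mathbb R^M$. Write $\mathbf E$ for the operation of applying $E_0[\chi\,\cdot\,]$ and then integrating over the regular exteriors. We have shown that

$$\mathbf E\,\nu_x(\mathcal B)\ge c\Lambda R^d|\mathcal B|. \tag{24}$$

The bounds on the Jacobian and on the conditional density also give

$$\mathbf E\,F(T_ux)\le4\,EF(X)\qquad\text{for }F\ge0,\ |u|\le3\varrho. \tag{25}$$

*Step 3: comparison across scales.* For $x$ in the support of $\chi$, the functions $\Phi_x$ have a common Lipschitz bound on $\mathcal B'$. So Lemma 8 applies with constants $\kappa$ and $K_0$ that do not depend on $\mu$ or $K$.

Let $u\in\mathcal B'$ and $\varepsilon\le\varrho$. Apply Lemma 5 at the cloud $T_ux$ to the fields $v_e\circ(\mathrm{id}+v_u)^{-1}$. This gives

$$\omega_\varepsilon(u)\le2D_{B_3,C_1\varepsilon}(T_ux). \tag{26}$$

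For large $K$, condition (b) together with (25) and (26) yields

$$\mathbf E\min\{\omega_\varepsilon(u)/\varepsilon^2,\ K/\kappa^3\}\le C(\mu(B_3)+1)\le CR^d.$$

Take $t_0=K^{-\beta-1}$. For large $K$, either alternative in (c) at the cloud $T_ux$ implies $\omega_{t_0}(u)=0$. So $\mathbf E\,\mathbf 1\{\omega_{t_0}(u)>0\}\le4K^{-2}$.

Apply $\mathbf E$ to the inequality of Lemma 8, use (24), and divide by $|\mathcal B|=|\mathcal B'|/2$. We obtain

$$\big(c\Lambda R^d-2^{M+3}K^{-1}\big)\log(K/K_0)\le CR^d(\beta+1)\log K .$$

Here $c$ and $C$ depend only on $d$. We chose $\Lambda$ so that $c\Lambda>2C(\beta+1)$. The inequality is therefore false for large $K$. ∎

*Proof of Theorem 2.* Put $\beta=8/\eta$, and choose $\sigma_1$ and $n_1$ so that $R\ge R_0(d,\beta)$.

i) Suppose that $\mu$ is a finitely supported population barycenter. Lemma 9 i) gives (a). By (18), $ED_{U,\varepsilon}\le\frac12\varepsilon^2\mu(U)$, which gives (b) for every $K$.

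The function $H_\mu$ is a maximum of finitely many linear functions. So it is locally affine off finitely many hyperplanes. The cloud $X$ lies within $K^{-\beta}$ of these hyperplanes with probability $O(K^{-\beta})$. Thus (c) holds for all large $K$, which contradicts Proposition 1.

ii) Put $m=\lceil N^{1-\eta}\rceil$ and $K=N^{\eta/4}$. Consider the class of sets $\{x:H_{\mu'}(x)-H_\mu(x)>s\}$, where $s\in\mathbb R$ and the measures $\mu,\mu'$ have mass $n$ and at most $2dm$ atoms. We claim that this class has at most $\exp(O(m\log N))$ traces on $2N$ clouds. Implied constants may now depend on $n$.

For $\mu=\sum_j\mu_j\delta_{y_j}$, duality gives

$$H_\mu(x)=\min_{b\in\mathbb R^n,\ b_1=0}\Big(\sum_j\mu_j\max_k\big(\langle y_j,x_k\rangle-b_k\big)+\sum_kb_k\Big).$$

The minimum is attained at a vertex of the arrangement of hyperplanes $b_k-b_l=\langle y_j,x_k-x_l\rangle$. For fixed $x$ there are $O(m^{n-1})$ candidate vertices, and each is a linear function of the positions $y_j$.

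The signs of polynomially many linear forms in the $y_j$ determine all the inner maxima at all the candidates. Once these signs are fixed, membership of $x$ in the set is decided by the signs of polynomially many quadratic polynomials in the $O(m)$ parameters. By Warren's theorem [20], $p\ge v$ polynomials of degree at most two in $v$ variables have at most $(Cp/v)^v$ sign patterns. Applying this bound at each of the two stages proves the claim.

With high probability, the following three statements hold:

- (5) is valid for this class with $h=O(m\log N)$;
- $E_NG_{\mu_0}\le2C_0nR$;
- $\operatorname{sep}(X^i)\ge2/N$ for all $i$.

The last statement fails with probability $O(N^{1-d})$. Suppose that all three hold and that some barycenter $\mu$ has at most $m$ atoms.

Since $E_NG_\mu\le E_NG_{\mu_0}$, the triangle inequality gives $\frac12W_2(\mu,\mu_0)^2\le8C_0nR$. A second application gives (a).

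By (18), $E_ND_{U,\varepsilon}\le\frac12\varepsilon^2\mu(U)$. Integrating (5) over the level sets of $D_{U,\varepsilon}$ gives

$$E\min\{D_{U,\varepsilon}/\varepsilon^2,\,K^2\}\le\mu(U)+O(K^2m\log N/N).$$

The error term tends to zero, so (b) holds for large $N$.

Finally, let $\varepsilon=N^{-2}=K^{-\beta}$ and take an optimal certificate. By Lemma 1, for each sample cloud the function $A(y)-\frac12|y|^2$ is affine on the ball of radius $\varepsilon$ about every atom of $\mu$. Applying (4) to the split measure gives $G_{\mu'}\ge G_\mu+\frac12\varepsilon^2\mu(U)$. So $D_{U,\varepsilon}$ vanishes on the whole sample. By (5),
$$\Pr(D_{U,\varepsilon}>0)=O(m\log N/N)\le K^{-2}$$
for large $N$. This is (c).

For large $N$, this contradicts Proposition 1. Hence, with high probability, every barycenter has more than $m$ atoms. ∎

Corollary 1 follows from Theorem 1 ii), Theorem 2 ii) and the upper bound in (2).
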